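# EXISTENCE AND NONEXISTENCE OF DAMPED INERTIAL TRAJECTORIES GOVERNED BY CONVEX POTENTIALS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem for $\ddot x+\gamma(t)\dot x+\partial\Phi(x)\ni0$, where $\Phi$ is a convex function on a Hilbert space and $\gamma\ge0$ is continuous. In infinite dimension, convexity does not ensure existence. Given any probability law for the initial data in a separable infinite-dimensional space, we construct a strongly convex $\mathcal C^1$ potential for which almost no initial datum admits a local solution, whatever the damping. Its gradient is Hölder continuous of every order less than one on bounded sets. We also find the exact regularity threshold in infinite dimension. Among convex potentials that are bounded below, a modulus of continuity $\omega$ for the gradient guarantees existence if and only if $\int_0^1dr/\sqrt{r\omega(r)}=+\infty$. On the positive side, for every continuous convex potential and every initial velocity, a dense set of initial positions admits a unique local solution. The Moreau–Yosida trajectories of index $\lambda$ converge to it at the rate $\sqrt\lambda$.

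**Key words:** convex potentials; damped inertial dynamics; Moreau–Yosida regularization; Osgood condition; Peano theorem; principle of least action.

**AMS subject classification.** 34G20, 34G25, 34A12, 37N40, 47H05, 90C25.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and proper. For a continuous damping coefficient $\gamma:[t_0,+\infty[\to\mathbb R_+$, we consider the inertial gradient system

$$(\mathrm{IGS})_\gamma\qquad \ddot x(t)+\gamma(t)\dot x(t)+\partial\Phi(x(t))\ni0,\qquad x(t_0)=x_0,\quad\dot x(t_0)=v_0 .$$

A *solution* on $[t_0,T]$ is a map $x\in\mathcal C^1([t_0,T],\mathcal H)$ with these initial values, such that $\dot x$ is locally absolutely continuous on $]t_0,T]$ and the inclusion holds almost everywhere. A *local solution* is a solution on $[t_0,T]$ for some $T>t_0$.

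Attouch and Cabot [6] handle nonsmooth potentials by replacing $\Phi$ with its Moreau envelope $\Phi_\lambda$:

$$(\mathrm{RIGS})_{\gamma,\lambda}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi_\lambda(x(t))=0,\qquad x(t_0)=x_0,\quad\dot x(t_0)=v_0 .$$

This system is always well posed, and they show that it has fast minimization properties for suitable $\gamma$ and $\lambda=\lambda(t)$. Here $\lambda>0$ will be constant, and $x_\lambda$ denotes the solution.

Can the regularization be removed? For the first-order equation $\dot x+\partial\Phi(x)\ni0$ it can, since the regularized trajectories converge to the unique solution [11]. We obtain three answers for the second-order equation.

- In every infinite-dimensional space, $(\mathrm{IGS})_\gamma$ may have no local solution, for a strongly convex $\Phi$ arbitrarily $\mathcal C^1$-close to $\frac12\|\cdot\|^2$. One potential serves for all dampings and for all data in a prescribed $\sigma$-compact set, outside a subspace of codimension two (Theorem 2.1).
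- In infinite dimension, for convex potentials bounded below, the threshold for existence is a second-order Osgood condition on $\nabla\Phi$. The modulus $r\log^2(1/r)$ is sufficient, and $r\log^\beta(1/r)$ with $\beta>2$ is not (Theorem 4.1).
- For every $v_0$, the problem has a unique local solution, which is the limit of $x_\lambda$, for all $x_0$ in a dense subset of $\operatorname{int}\operatorname{dom}\Phi$. No differentiability or compactness is assumed (Theorem 5.1).

### 1.1. Introducing the problem

*1.1.1. Known existence results.* When $\nabla\Phi$ is Lipschitz continuous, the Cauchy–Lipschitz theorem applies. Under the same assumption, Su, Boyd and Candès [21] solved the singular problem $\gamma(t)=3/t$, $t_0=0$, $v_0=0$, which models Nesterov's method.

In finite dimension, Schatzman [18] used compactness to obtain solutions with shocks for general convex potentials. See [7, 3] for damped versions. In infinite dimension, monotone operator theory applies when the nonlinearity is in the damping (see [20] for recent work), or when a Hessian-driven damping is added [8].

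Several asymptotic theorems, such as those of [1, 5], concern any trajectory associated with a convex $\mathcal C^1$ potential on a Hilbert space. To our knowledge, it was not known whether such trajectories must exist. Our results leave these theorems intact, and show that existence is a separate assumption.

*1.1.2. Origin of the tools.* Peano's theorem fails in infinite dimension, as shown by Dieudonné [13], Yorke [22] and Godunov [15]. Hájek and Johanis [16] constructed autonomous fields with no trajectory at all. Shkarin [19] proved that Osgood's condition is sharp for first-order equations. From this literature we borrow the idea of acting on successive coordinates during a sequence of shrinking time intervals. Parametric resonance on such intervals appears in the counterexamples of Colombini, De Giorgi and Spagnolo [12].

The difficulty here is that the force must be the gradient of a single convex function, independent of time. Such a force always generates a well-posed first-order flow, so the instability has to come from inertia.

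Our existence theorem is inspired by Ekeland's generic existence of geodesics [14], and by the principle, familiar from Mather's work [17], that action-minimizing curves are stable. Its key estimate is an integrated form of the Baillon–Haddad inequality [9].

### 1.2. Organization of the paper

Part A contains the nonexistence theorem. Part B determines the regularity threshold. Part C proves existence for a dense set of initial positions. The appendices collect facts on Moreau envelopes and two auxiliary lemmas.

## PART A: NONEXISTENCE OF TRAJECTORIES

A *modulus* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, vanishing exactly at $0$, such that $\omega(r)/r$ is nonincreasing. We set

$$I(\omega)=\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}} .$$

For example, $\omega_\beta(r)=r\log^\beta(e^\beta+1/r)$ is a modulus for $\beta>0$, and $I(\omega_\beta)<+\infty$ exactly when $\beta>2$.

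We denote by $\mathcal F_\omega$ the class of convex $\mathcal C^1$ functions $\Phi:\mathcal H\to\mathbb R$ that are bounded below and satisfy $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le C\omega(\|x-y\|)$ on each bounded set, with $C$ depending on the set.

## 2. NONEXISTENCE RESULTS

**Theorem 2.1.** *Assume that $\dim\mathcal H=+\infty$. Let $\omega$ be a modulus with $I(\omega)<+\infty$, let $\mathcal D\subset\mathcal H\times\mathcal H$ be a countable union of compact sets, let $e$ be a unit vector, and let $\varepsilon\in]0,1/2]$. There exists $\Psi\in\mathcal C^1(\mathcal H)$ such that, with $\Phi=\frac12\|\cdot\|^2+\Psi$, the following hold.*

*(i) $|\Psi|+\|\nabla\Psi\|\le\varepsilon$, and $\|\nabla\Psi(x)-\nabla\Psi(y)\|\le\varepsilon\,\omega(\|x-y\|)$ for all $x,y$.*

*(ii) $\Phi$ is $(1-\varepsilon)$-strongly convex and is minimal at $0$. In particular, $\Phi\in\mathcal F_\omega$.*

*(iii) Let $(x_0,v_0)\in\mathcal D$ satisfy $(\langle x_0,e\rangle,\langle v_0,e\rangle)\ne(0,0)$. For every $t_0\in\mathbb R$ and every continuous $\gamma:\,]t_0,+\infty[\to\mathbb R_+$, the problem $(\mathrm{IGS})_\gamma$ has no local solution.*

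The proof occupies Section 3. In (iii), $\gamma$ may be unbounded near $t_0$. The theorem therefore covers the equation of [21] started from rest, as well as the heavy ball and the undamped equation. Since $\nabla\Phi$ is continuous, allowing shocks would not produce any further solution.

The set $\mathcal D$ can be large. In $\mathcal H=L^2(0,1)$, it may consist of all pairs of functions with some positive Sobolev regularity. It may also have full measure.

**Corollary 2.2.** *Let $\mathcal H$ be separable and infinite-dimensional, let $I(\omega)<+\infty$, and let $\mathbb P$ be a Borel probability measure on $\mathcal H\times\mathcal H$. There exist a strongly convex $\Phi\in\mathcal F_\omega$ and a set of data of probability one on which $(\mathrm{IGS})_\gamma$ has no local solution, for any $\gamma$ as in Theorem 2.1.*

*Proof.* By tightness, $\mathbb P$ is carried by a $\sigma$-compact set $\mathcal D$. Fix a unit vector $e$, and choose $c\in\mathbb R$ such that $\mathbb P\{\langle x_0,e\rangle=c\}=0$. Apply Theorem 2.1 to $\mathcal D-(ce,0)$, and replace $\Phi$ with $\Phi(\cdot-ce)$. $\square$

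With $\omega=\omega_3$, the gradient is Hölder continuous of every order less than one on bounded sets. Thus, for a fixed reference measure, no almost-everywhere existence theory in the spirit of [10, 2] can cover all convex potentials.

**Corollary 2.3.** *In the situation of Theorem 2.1 (iii), assume that $\gamma$ is continuous on $[t_0,+\infty[$. There is no $T>t_0$ and no sequence $\lambda_j\to0$ such that $x_{\lambda_j}(t)$ converges in norm for every $t\in[t_0,T]$.*

*Proof.* By Lemma A.1 (ii), the limit would be a solution. $\square$

## 3. CONSTRUCTION OF THE POTENTIAL

We first build a potential on $\ell^2$ that depends on a time variable $\theta$. It acts through pulses numbered $\dots,n+1,n,\dots,N$, in this chronological order, which accumulate at $\theta=0$. Pulse $n$ gives a small impulse to the coordinate $y_n$. It also amplifies all coordinates $y_k$, $k>n$, by a common factor, which saturates when their total size exceeds a level $r_n$.

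The earlier impulses then always dominate the current one. Since there is no first impulse, the final state would have positive norm although its coordinates are too small to account for that norm. In Section 3.4, a coordinate of the trajectory will play the role of $\theta$.

### 3.1. Choice of the parameters

Set

$$R=1000,\qquad\kappa=12R,\qquad r_n=R^{-n},\qquad f_n=2^{-n}r_n .$$

Let $\delta\in]0,1/2]$ be given by Lemma B.1 for this $\kappa$. Fix a smooth $\chi\ge0$, supported in $[-\delta,\delta]$, with integral $1$. Fix also a smooth $\varphi:\mathbb R\to\mathbb R$ such that $\varphi$ and $\varphi''$ are bounded, $|\varphi'|\le1$, and $\varphi(u)=u$ on $[-1,1]$.

For $n\ge1$, put $a_n=\sqrt{r_n/\omega(r_n)}$. Since $r/\omega(r)$ is nondecreasing,

$$a_n\log R\le\int_{r_n}^{r_{n-1}}\frac{dr}{\sqrt{r\omega(r)}},$$

so $(a_n)$ is summable. Choose a positive summable sequence $(a_n')$ with $a_n/a_n'\to0$, and let $\tau_n=\sum_{j\ge1}2^{-|n-j|}a_j'$. Then

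$$\sum_n\tau_n<+\infty,\qquad\frac12\le\frac{\tau_{n-1}}{\tau_n}\le2,\qquad\frac{r_n}{\tau_n^2\,\omega(r_n)}\to0. \tag{1}$$

Set $\theta_n=2\sum_{j\ge n}\tau_j$ and $I_n=[\theta_{n+1},\theta_n]$. For $0<r\le1$ and $y\in\ell^2$, define

$$h_r(y)=r\sqrt{r^2+\|y\|^2}-r\sqrt{1+\|y\|^2}.$$

We have $\nabla h_r(y)=q_r(\|y\|)\,y$, where

$$q_r(u)=\frac r{\sqrt{r^2+u^2}}-\frac r{\sqrt{1+u^2}}\in[0,1].$$

For $a>0$, the Hessian of $\sqrt{a^2+\|y\|^2}$ lies between $0$ and $a^{-1}\mathrm{Id}$. Hence

$$|h_r|\le r,\qquad\|\nabla h_r\|\le r,\qquad-r\,\mathrm{Id}\le\nabla^2h_r\le\mathrm{Id}. \tag{2}$$

Let $\Pi_n$ be the projection of $\ell^2$ onto the coordinates $k>n$. On $\mathbb R\times\ell^2$, define

$$V_n(\theta,y)=\frac1{\tau_n^2}\,\chi\Big(\frac{\theta-\theta_n+\tau_n}{\tau_n}\Big)\big[\kappa\,h_{r_n}(\Pi_ny)+f_n\varphi(y_n)\big],\qquad V^N=\sum_{n\ge N}V_n .$$

The support of $V_n$ in the variable $\theta$ lies in the interior of $I_n$.

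### 3.2. Regularity and convexity

**Lemma 3.1.** *The function $V^N$ is of class $\mathcal C^1$. There are numbers $\varepsilon_N\to0$ such that:*

*(i) $|V^N|+\|\nabla V^N\|\le\varepsilon_N$, and $V^N$, $\nabla V^N$ vanish for $\theta\notin\,]0,\theta_N[$;*

*(ii) $V^N+\frac{\varepsilon_N}2(\theta^2+\|y\|^2)$ is convex, and $\partial_\theta V^N$ is $\varepsilon_N$-Lipschitz continuous;*

*(iii) $\nabla V^N$ has modulus of continuity $\varepsilon_N\omega$.*

*Proof.* Write $V_n=\alpha_n(\theta)G_n(y)$, where $G_n$ is the expression in brackets. Below, $C$ is independent of $n$. We have $\alpha_n\ge0$ and, using (2),

$$|\alpha_n^{(i)}|\le C\tau_n^{-2-i}\quad(i=0,1,2),\qquad|G_n|+\|\nabla G_n\|\le Cr_n,\qquad-Cr_n\mathrm{Id}\le\nabla^2G_n\le C\,\mathrm{Id}.$$

Put $\beta_n=Cr_n\tau_n^{-4}$, with $C$ large enough. Then $|V_n|+\|\nabla V_n\|\le\beta_n$, the full Hessian of $V_n$ is at least $-\beta_n\mathrm{Id}$, and $\partial_\theta V_n$ is $\beta_n$-Lipschitz continuous. By (1), $\beta_n=\mathcal O((16/R)^n)$. Summation gives the $\mathcal C^1$ regularity, (i) and (ii). It also gives (iii) for $\partial_\theta V^N$, because $\omega(d)\ge\omega(1)\min(d,1)$.

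It remains to treat $\nabla_yV^N$. The map $\nabla_yV_n$ is bounded by $Cr_n\tau_n^{-2}$, and its derivative is bounded by $C\tau_n^{-2}$. Let

$$\nu_N=\sup_{n\ge N}\frac{r_n}{\tau_n^2\omega(r_n)},$$

which tends to $0$ by (1). Consider two points at distance $d>0$, and recall that the supports of the $V_n$ are disjoint.

The sum of the terms with $r_n\ge d$ is Lipschitz continuous with constant at most $C\nu_N\omega(d)/d$. The sum of the other terms is bounded by $C\nu_N\omega(d)$. The increment of $\nabla_yV^N$ is therefore at most $3C\nu_N\omega(d)$. $\square$

### 3.3. The nonautonomous system

Fix $N_0\ge8$ such that $\theta_{N_0}\le\min(\delta,1/4)$.

**Proposition 3.2.** *Let $N\ge N_0$, and let $P,Q:[0,\theta_N]\to[1-\delta,1+\delta]$ be continuous. The system*

$$y'=P\,w,\qquad w'=-Q\,\big(y+\nabla_yV^N(\theta,y)\big) \tag{3}$$

*has no solution $(y,w)\in\mathcal C^1([0,\theta_N],\ell^2\times\ell^2)$ such that*

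$$|y_k(0)|+|w_k(0)|\le f_k/20\quad\text{for every }k\ge1. \tag{4}$$

*Proof.* Suppose that such a solution exists. Equip $\mathbb R^2$ with the norm $|(U,W)|=|U|+|W|$, and write $\mathbf 1=(1,1)$. For $n\ge N-1$, set

$$Z_k^n=\big(y_k(\theta_{n+1}),\ \tau_nw_k(\theta_{n+1})\big),\qquad\rho_n=\Big(\sum_{k>n}|Z_k^n|^2\Big)^{1/2}<+\infty .$$

Thus $Z_k^n$ is the rescaled state of the $k$-th coordinate on entering $I_n$, and $Z_k^{N-1}$ is its final state.

*Step 1: an upper bound.* Fix $n\ge N-1$ and let $Y=\sup_{[0,\theta_{n+1}]}\|\Pi_ny\|$. By (4), both $\|\Pi_ny(0)\|$ and $\|\Pi_nw(0)\|$ are at most $r_{n+1}$. By (1) and (2),

$$\int_{I_i}\|\nabla_yV_i\|\,d\theta\le\frac{2\kappa r_i}{\tau_i},\qquad\sum_{i\ge j}\frac{r_i}{\tau_i}\le\frac{2r_j}{\tau_j}.$$

Since $Q\le2$ and $\theta_N\le1/4$, the second equation of (3) gives

$$\|\Pi_nw(\theta)\|\le r_{n+1}+\frac Y2+\frac{8\kappa r_j}{\tau_j}\qquad(\theta\in I_j,\ j>n). \tag{5}$$

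Integrating the first equation, we get

$$Y\le\frac32r_{n+1}+\frac Y4+32\kappa\sum_{j>n}r_j\le\frac Y4+33\kappa r_{n+1}.$$

Therefore

$$\sup_{[0,\theta_{n+1}]}\|\Pi_ny\|\le44\kappa r_{n+1}=528\,r_n\le1 . \tag{6}$$

For $n\ge N$ we have $\tau_n\le1/8$, and (5) with $j=n+1$ yields $\tau_n\|\Pi_nw(\theta_{n+1})\|\le226\,r_n$. Hence

$$\rho_n\le800\,r_n\qquad(n\ge N). \tag{7}$$

*Step 2: amplification.* Let $n\ge N$. On $I_n$, use the variable $\sigma=(\theta-\theta_n+\tau_n)/\tau_n\in[-1,1]$. For every $k>n$, the pair $(U,W)=(y_k,\tau_nw_k)$ solves the linear system of Lemma B.1, with

$$\tau=\tau_n,\qquad f=0,\qquad q=q_{r_n}(\|\Pi_ny\|).$$

These coefficients do not depend on $k$. Put $\mu_n=\kappa\int\chi q\,d\sigma$.

By Lemma B.1 (i), $\|\Pi_ny\|\le2\rho_n$ on the support of $\chi$. On that set, (7) gives $q\ge1/1601-r_n\ge1/2000$. If $\rho_n\le r_n/2$, we even have $q\ge1/\sqrt2-r_n\ge1/2$. Thus

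$$\mu_n\ge6\ \text{ always},\qquad\mu_n\ge6R\ \text{ if }\rho_n\le r_n/2 . \tag{8}$$

By Lemma B.1 (ii), each entry of the transfer matrix across $I_n$ differs from $-\mu_n$ by at most $3\le\mu_n/2$. Passing from the scale $\tau_n$ to the scale $\tau_{n-1}$ multiplies its second row by a number in $[1/2,2]$. Consequently

$$Z_k^{n-1}=-B_nZ_k^n\quad(k>n),\qquad\text{where all entries of }B_n\text{ lie in }[\mu_n/4,\,3\mu_n]. \tag{9}$$

*Step 3: the impulses.* Let $n\ge N$. Before $I_n$, the $n$-th coordinate satisfies $y_n'=Pw_n$ and $w_n'=-Qy_n$. By (4) and Gronwall's lemma, $|Z_n^n|\le f_n/10$.

On $I_n$ we have $|y_n|\le1$, by (6) applied with $n-1$. Hence $\varphi'(y_n)=1$ there, and Lemma B.1 applies to this coordinate with $q=0$ and $f=f_n$. At the end of $I_n$, each component of $(U,W)$ differs from $-f_n$ by at most

$$2|Z_n^n|+\tfrac14(|Z_n^n|+f_n)\le f_n/2 .$$

After rescaling, both components of $-Z_n^{n-1}$ lie in $[f_n/4,3f_n]$. In particular,

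$$f_n/2\le|Z_n^{n-1}|\le6f_n . \tag{10}$$

Together with (9), this shows that every $Z_k^n$ with $k>n\ge N-1$ belongs to the double cone

$$\mathcal K=\{(U,W):\ UW>0,\ \ 1/12\le U/W\le12\}.$$

For $Z\in\mathcal K$ and any matrix $B$ with nonnegative entries, we have

$$\tfrac1{13}\,|B\mathbf 1|\,|Z|\le|BZ|\le|B\mathbf 1|\,|Z| . \tag{11}$$

*Step 4: a lower bound.* The components of a vector of $\mathcal K$ have the same sign, so (9) gives $\rho_{n-1}\ge\frac12\mu_n\rho_n$. Distinguishing the cases $\rho_n\le r_n/2$ and $\rho_n>r_n/2$ in (8), we obtain

$$\rho_{n-1}\ge\min(3R\rho_n,\ r_n).$$

Since $3Rr_{n+1}\ge r_n$, induction gives $\rho_{n-1}\ge\min\big((3R)^j\rho_{n+j-1},\,r_n\big)$ for all $j\ge1$. By (10), $\rho_{n+j-1}\ge\frac12(2R)^{-n-j}$. Letting $j\to+\infty$, we conclude that

$$\rho_{n-1}\ge r_n\qquad(n\ge N). \tag{12}$$

*Step 5: the contradiction.* Let $n\ge N$. By (10) and (12), $|Z_n^{n-1}|\le6\cdot2^{-n}\rho_{n-1}$. Put $B=B_N\cdots B_{n-1}$, with $B=\mathrm{Id}$ if $n=N$. For every $k\ge n$ we have $Z_k^{N-1}=\pm BZ_k^{n-1}$. Hence (11) gives

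$$|Z_n^{N-1}|\le6\cdot2^{-n}|B\mathbf 1|\,\rho_{n-1},\qquad\rho_{N-1}\ge\tfrac1{13}|B\mathbf 1|\,\rho_{n-1}.$$

It follows that $|Z_n^{N-1}|\le78\cdot2^{-n}\rho_{N-1}$. Summing over $n\ge N$,

$$\rho_{N-1}\le\sum_{n\ge N}|Z_n^{N-1}|\le156\cdot2^{-N}\rho_{N-1}.$$

As $N\ge8$ and $\rho_{N-1}$ is finite, this forces $\rho_{N-1}=0$, contrary to (12). $\square$

### 3.4. Proof of Theorem 2.1

Write $\mathcal D=\bigcup_{m\ge1}\mathcal D_m$ as an increasing union of compact sets. An orthonormal sequence tends to zero uniformly on compact sets, when viewed as a sequence of linear forms. We can therefore choose an orthonormal family $(e_{m,k})_{m,k\ge1}$ in $e^\perp$ such that

$$|\langle x_0,e_{m,k}\rangle|+|\langle v_0,e_{m,k}\rangle|\le f_k/100\quad\text{for all }(x_0,v_0)\in\mathcal D_m . \tag{13}$$

Let $(s_m,c_m)_{m\ge1}$ enumerate the pairs of nonzero rational numbers. Define the affine maps

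$$\Lambda_m(x)=\Big(\frac{\langle x,e\rangle-s_m}{c_m},\ (\langle x,e_{m,k}\rangle)_{k\ge1}\Big)\in\mathbb R\times\ell^2 .$$

The map $\Lambda_m$ is Lipschitz continuous with constant $L_m=\max(1,1/|c_m|)$. Choose $N_m\ge N_0$ so large that

$$L_m^2\,\varepsilon_{N_m}\le2^{-m}\varepsilon,\qquad|c_m|\,\theta_{N_m}<\min(|s_m|,1/m), \tag{14}$$

and set

$$\Psi=\sum_{m\ge1}V^{N_m}\circ\Lambda_m .$$

(i) This follows from Lemma 3.1, (14), and the inequality $\omega(L_md)\le L_m\omega(d)$.

(ii) By Lemma 3.1 (ii), $\Psi+\frac\varepsilon2\|\cdot\|^2$ is convex and $\langle\nabla\Psi,e\rangle$ is $\varepsilon$-Lipschitz continuous. The second condition in (14) ensures that $\nabla\Psi$ vanishes on $e^\perp$. This proves (ii), and also gives

$$|\langle\nabla\Psi(x),e\rangle|\le\varepsilon\,|\langle x,e\rangle| . \tag{15}$$

(iii) Suppose that $x$ is a solution on $[t_0,T]$. It is of class $\mathcal C^2$ on $]t_0,T]$. Put $s(t)=\langle x(t),e\rangle$. If $s$ were constant, the equation and (15) would give $s\equiv0$, contrary to the assumption on the data. We treat the case where $s$ takes a value greater than $s(t_0)$. The other case is symmetric and uses negative $c_m$.

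The function $S(t)=\max_{[t_0,t]}s$ is Lipschitz continuous, nondecreasing and nonconstant. So $S'(t_1)>0$ for some $t_1\in]t_0,T[$. Then $s(t_1)=S(t_1)$, since otherwise $S$ would be constant near $t_1$. As $S-s$ is minimal at $t_1$, we get $\dot s(t_1)=S'(t_1)>0$.

Let $p(t)=\exp\int_{t_1}^t\gamma$. By continuity, there are $t_2\in]t_1,T]$ and an open interval $\mathcal J\subset\,]0,+\infty[$ containing $\dot s(t_1)$ such that, on $[t_1,t_2]$,

$$\dot s>0,\qquad p\le2,\qquad\frac c{p\,\dot s},\ \frac{c\,p}{\dot s}\in[1-\delta,1+\delta]\quad\text{for all }c\in\mathcal J .$$

By density and (14), we can choose $m$ such that

$$(x_0,v_0)\in\mathcal D_m,\qquad c_m\in\mathcal J,\qquad s(t_1)<s_m<s_m+c_m\theta_{N_m}<s(t_2).$$

Write $\Lambda_m(x(t))=(\theta(t),y(t))$. Only the $m$-th term of $\Psi$ depends on the coordinates $y_k$. Hence

$$\ddot y+\gamma\dot y+y+\nabla_yV^{N_m}(\theta(t),y)=0 .$$

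Let $t_*\in]t_1,t_2[$ satisfy $s(t_*)=s_m$. On $[t_0,t_*]$ we have $\theta(t)\le0$, so the last term vanishes and each $y_k^2+\dot y_k^2$ is nonincreasing. With $w=p\dot y$, (13) gives

$$|y_k(t_*)|+|w_k(t_*)|\le2\sqrt2\,f_k/100\le f_k/20 .$$

On $[t_*,t_2]$, the function $\theta$ increases from $0$ to a value greater than $\theta_{N_m}$. Taking it as the independent variable, we obtain a solution of (3)–(4) with $P=c_m/(p\dot s)$ and $Q=c_mp/\dot s$. This contradicts Proposition 3.2. $\square$

## PART B: THE REGULARITY THRESHOLD

## 4. A SECOND-ORDER OSGOOD CONDITION

**Theorem 4.1.** *Assume that $\dim\mathcal H=+\infty$. Let $\omega$ be a modulus, and let $\gamma:[t_0,+\infty[\to\mathbb R_+$ be continuous. The following are equivalent.*

*(i) $I(\omega)=+\infty$.*

*(ii) For every $\Phi\in\mathcal F_\omega$ and all initial data, $(\mathrm{IGS})_\gamma$ has a unique solution $x$ on $[t_0,+\infty[$, and $x_\lambda\to x$ in $\mathcal C^1([t_0,T],\mathcal H)$ as $\lambda\to0$, for every $T>t_0$.*

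*(iii) For every $\Phi\in\mathcal F_\omega$ and all initial data, $(\mathrm{IGS})_\gamma$ has a local solution.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2.1. The remaining implication adapts Osgood's classical argument.

Fix $T>t_0$, a bounded set, and $\eta>0$. Let $x,y$ be two curves in this set, with the same initial data, which satisfy the equation on $[t_0,T]$ up to continuous errors of norm at most $\eta/2$. Since $\gamma\ge0$, variation of constants gives

$$\|x(t)-y(t)\|\le u(t):=\int_{t_0}^t(t-s)\big(C\omega(\|x(s)-y(s)\|)+\eta\big)\,ds .$$

We have $u(t_0)=\dot u(t_0)=0$, $\dot u\ge0$ and $\ddot u\le C\omega(u)+\eta$. Multiplying by $\dot u$ and integrating, we find $\dot u^2\le2u\,(C\omega(u)+\eta)$. Hence

$$\int_0^{u(T)}\frac{dr}{\sqrt{2r\,(C\omega(r)+\eta)}}\le T-t_0 .$$

Under (i), monotone convergence shows that this bounds $u(T)$ by a quantity tending to $0$ with $\eta$. Uniqueness follows. By Lemma A.1 (i), the same estimate shows that $(x_\lambda)$ is uniformly Cauchy on $[t_0,T]$ as $\lambda\to0$. Lemma A.1 (ii) completes the proof. $\square$

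**Remark 4.2.** The comparison of $x$ and $y$ does not use convexity. Thus, as far as existence for all data is concerned, convexity does not weaken the regularity required of the force.

## PART C: GENERAL CONVEX POTENTIALS

In this part, $\mathcal H$ is any Hilbert space, $\gamma:[t_0,+\infty[\to\mathbb R_+$ is continuous, and $p(t)=\exp\int_{t_0}^t\gamma$.

## 5. WELL-POSEDNESS FOR A DENSE SET OF INITIAL POSITIONS

**Theorem 5.1.** *Let $\Phi$ be convex, lower semicontinuous and proper, and let $v_0\in\mathcal H$. For every $x_0$ in a dense subset of $\operatorname{int}\operatorname{dom}\Phi$, there exists $T>t_0$ such that:*

*(i) $(\mathrm{IGS})_\gamma$ has a solution $x$ on $[t_0,T]$;*

*(ii) every local solution with the same data agrees with $x$ on their common interval;*

*(iii) $\sup_{[t_0,T]}\big(\|x_\lambda-x\|+\|\dot x_\lambda-\dot x\|\big)=\mathcal O(\sqrt\lambda)$ as $\lambda\to0$.*

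This applies in particular to the potentials of Part A. For a continuous convex potential, the data without a local solution can be dense and have full measure, but they never contain a nonempty open set.

### 5.1. A stability estimate

In this subsection, $\Phi$ is convex and $L$-Lipschitz continuous on $\mathcal H$, and $1\le p\le2$ on $[t_0,T]$. An *arc* is a quadruple $(x,\pi,\xi,g)$, with $x,\pi\in H^1(t_0,T;\mathcal H)$ and $\xi,g\in L^2(t_0,T;\mathcal H)$, such that

$$p\,\dot x=\pi+g,\qquad\dot\pi=-p\,\xi .$$

If $g=0$ and $\xi\in\partial\Phi(x)$ almost everywhere, then $x$ satisfies the inclusion in $(\mathrm{IGS})_\gamma$.

The following condition, where $K>0$, will replace the Lipschitz continuity of the gradient:

$$\int_{t_0}^Tp(t)\big[\Phi(x(t)+c)-\Phi(x(t))-\langle\xi(t),c\rangle\big]\,dt\le\frac K2\|c\|^2\qquad\text{for all }c\in\mathcal H . \tag{16}$$

It involves only the constant translations of one curve.

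**Lemma 5.2.** *Let $\lambda\ge0$. Let $(x,\pi,\xi,g)$ and $(y,\varpi,\eta,\tilde g)$ be arcs such that $\xi\in\partial\Phi(x)$ and $\eta\in\partial\Phi(y-\lambda\eta)$ almost everywhere. Assume that the first one satisfies (16). Put $h=y-x$ and $m=\varpi-\pi$. Then, for $t_*=t_0$ and for $t_*=T$,*

$$\sup_{[t_0,T]}\big(\|h\|^2+\|m\|^2\big)\le C\Big(\|h(t_*)\|^2+\|m(t_*)\|^2+\|\tilde g-g\|_{L^2}^2+\lambda L^2\Big),$$

*where $C$ depends only on $K$ and $T-t_0$.*

*Proof.* The argument uses no property of $p$ other than $1\le p\le2$. By reversing time, we may therefore take $t_*=t_0$. Let $D_c(t)\ge0$ denote the expression in brackets in (16), and put $\tilde y=y-\lambda\eta$. The two subgradient inequalities give

$$\Phi(x+c)\ge\Phi(\tilde y)+\langle\eta,x+c-\tilde y\rangle\ge\Phi(x)+\langle\xi,\tilde y-x\rangle+\langle\eta,x+c-\tilde y\rangle .$$

Since $-\langle\eta-\xi,\eta\rangle\le\|\xi\|^2/4\le L^2/4$, it follows that

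$$\langle\eta-\xi,c\rangle\le D_c+\langle\eta-\xi,h\rangle+\lambda L^2/4 .$$

Multiply by $p$ and integrate on $[t_0,t]$. Using $\dot m=-p(\eta-\xi)$ and (16), we get

$$\langle m(t_0)-m(t),c\rangle\le\frac K2\|c\|^2-\int_{t_0}^t\langle\dot m,h\rangle+\frac{\lambda L^2}2(T-t_0).$$

Take $c=(m(t_0)-m(t))/K$ and integrate by parts:

$$\frac{\|m(t)-m(t_0)\|^2}{2K}\le\langle m(t_0),h(t_0)\rangle-\langle m(t),h(t)\rangle+\int_{t_0}^t\langle m,\dot h\rangle+\frac{\lambda L^2}2(T-t_0). \tag{17}$$

Let $\Delta$ be the quantity in parentheses on the right-hand side of the statement. Since $\|\dot h\|\le\|m\|+\|\tilde g-g\|$, we have

$$\|h(t)\|^2+\int_{t_0}^t|\langle m,\dot h\rangle|\le C\Big(\Delta+\int_{t_0}^t\|m\|^2\Big).$$

Insert this in (17), and use Young's inequality to absorb $\|m(t)\|$ in the term $\langle m(t),h(t)\rangle$. We obtain $\|m(t)\|^2\le C(\Delta+\int_{t_0}^t\|m\|^2)$. Gronwall's lemma gives the result. $\square$

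### 5.2. Proof of Theorem 5.1

Let $\bar x\in\operatorname{int}\operatorname{dom}\Phi$. Take $r>0$ arbitrarily small, so that $\Phi$ is $L$-Lipschitz continuous on the open ball $B(\bar x,3r)$. We look for $x_0\in B(\bar x,2r)$. The function

$$\tilde\Phi(x)=\inf_y\{\Phi(y)+L\|x-y\|\}$$

is convex and $L$-Lipschitz continuous on $\mathcal H$. On $B(\bar x,3r)$, it has the same values and the same subgradients as $\Phi$. Set $M=\|v_0\|+2L$, and choose $T\in]t_0,t_0+1]$ such that $p(T)\le2$ and $2M(T-t_0)<r$. Put $K=1/(T-t_0)$.

(i) Equip $X=H^1(t_0,T;\mathcal H)$ with the equivalent Hilbert norm given by

$$\|x\|_X^2=K\|x(T)\|^2+\int_{t_0}^Tp\,\|\dot x\|^2 .$$

For $u\in\mathcal H$, consider the action

$$J_u(x)=\frac12\|x\|_X^2-\int_{t_0}^Tp\,\tilde\Phi(x)+\langle v_0,x(t_0)\rangle-K\langle u,x(T)\rangle .$$

It is continuous, and it is bounded below by $\frac12\|x\|_X^2-C(1+\|x\|_X)$. It need not be weakly lower semicontinuous, so we proceed by perturbation.

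Apply Lemma B.2 to $J_0$ and the map $x\mapsto Kx(T)$. We obtain $u\in B(\bar x,r)$ such that $x_n(T)$ converges for every minimizing sequence $(x_n)$ of $J_u$. Next apply Lemma B.2 to $J_u$ and the identity of $X$. We obtain $z_n\to0$ in $X$ such that $J_u-\langle z_n,\cdot\rangle_X$ attains its minimum, say at $x_n$. By coercivity $(x_n)$ is bounded, so it is a minimizing sequence of $J_u$. Therefore $x_n(T)$ converges.

Let $\xi_n(t)$ be the element of least norm of $\partial\tilde\Phi(x_n(t))$. It is bounded by $L$, and it is measurable as the pointwise limit of $\nabla\tilde\Phi_\lambda(x_n(t))$ when $\lambda\to0$. For $k\in X$, the minimality of $x_n$ reads

$$\int_{t_0}^Tp\,\big[\tilde\Phi(x_n+k)-\tilde\Phi(x_n)-\langle\xi_n,k\rangle\big]\le\ell_n(k)+\frac12\|k\|_X^2, \tag{18}$$

where $\ell_n$ is the linear form

$$\ell_n(k)=\langle x_n-z_n,k\rangle_X-\int_{t_0}^Tp\,\langle\xi_n,k\rangle+\langle v_0,k(t_0)\rangle-K\langle u,k(T)\rangle .$$

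The left-hand side of (18) is nonnegative. Replacing $k$ with small positive and negative multiples of $k$, we get $\ell_n=0$. Taking $k$ constant in (18) then shows that $(x_n,\xi_n)$ satisfies (16) for $\tilde\Phi$.

Set $\pi_n=p(\dot x_n-\dot z_n)$ and $g_n=p\dot z_n$. The equation $\ell_n=0$ means that $(x_n,\pi_n,\xi_n,g_n)$ is an arc, with

$$\pi_n(t_0)=v_0,\qquad\pi_n(T)=K\big(u+z_n(T)-x_n(T)\big).$$

Both $x_n(T)$ and $\pi_n(T)$ converge, and $g_n\to0$ in $L^2$. By Lemma 5.2 with $t_*=T$ and $\lambda=0$, the sequence $(x_n,\pi_n)$ is uniformly Cauchy. Let $(x,\pi)$ be its limit.

The bounded sequence $\xi_n=-\dot\pi_n/p$ converges weakly in $L^2$ to $\xi=-\dot\pi/p$. The maximally monotone operator induced by $\partial\tilde\Phi$ on $L^2$ has a strong-weak sequentially closed graph [11], so $\xi\in\partial\tilde\Phi(x)$ almost everywhere. Thus $(x,\pi,\xi,0)$ is an arc, it satisfies (16), and $\dot x(t_0)=v_0$.

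Finally, $\|\dot x\|\le\|\pi\|\le M$ and $x(T)=u-\pi(T)/K$. Hence $\|x(t)-u\|\le2M(T-t_0)<r$ on $[t_0,T]$. The curve $x$ stays in $B(\bar x,2r)$, so it solves $(\mathrm{IGS})_\gamma$ for $\Phi$, with $x_0=x(t_0)$.

(ii) Let $y$ be another solution with these data. On any common initial interval where $y$ stays in $B(\bar x,3r)$, it defines an arc for $\tilde\Phi$ with $\tilde g=0$. Condition (16) passes to subintervals because its integrand is nonnegative. Lemma 5.2, with $t_*=t_0$ and $\lambda=0$, gives $y=x$ there. Since $x$ stays in $B(\bar x,2r)$, the curve $y$ cannot reach the boundary of the larger ball.

(iii) Let $y_\lambda$ be the regularized trajectory for $\tilde\Phi$ with the same data, and put $\eta=\nabla\tilde\Phi_\lambda(y_\lambda)$. By (19) below, Lemma 5.2 applies to the arc $(y_\lambda,p\dot y_\lambda,\eta,0)$. It gives the announced estimate for $y_\lambda$.

Since $\|\eta\|\le L$, the points $y_\lambda-\lambda\eta$ stay in $B(\bar x,3r)$ when $\lambda$ is small. Then (19) gives $\eta=\nabla\Phi_\lambda(y_\lambda)$. By uniqueness for $(\mathrm{RIGS})_{\gamma,\lambda}$, we have $y_\lambda=x_\lambda$ on $[t_0,T]$. $\square$

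**Remark 5.3.** The existence time in Theorem 5.1 depends on $x_0$. We do not know whether a continuous convex potential, bounded below, always has global trajectories for a dense set of data. The theorem also says nothing when $\operatorname{dom}\Phi$ has empty interior, as happens for the energies of quasilinear wave equations.

## APPENDIX A. MOREAU ENVELOPES

The following facts are in [11]. The envelope $\Phi_\lambda(x)=\inf_y\{\Phi(y)+\frac1{2\lambda}\|x-y\|^2\}$ is convex, has a Lipschitz continuous gradient, and satisfies $\inf\Phi\le\Phi_\lambda\le\Phi$. Its gradient is characterized by

$$\eta=\nabla\Phi_\lambda(x)\iff\eta\in\partial\Phi(x-\lambda\eta). \tag{19}$$

If $\partial\Phi(x)\neq\emptyset$ and $\xi$ is its element of least norm, then $\|\nabla\Phi_\lambda(x)\|\le\|\xi\|$, and $\nabla\Phi_\lambda(x)\to\xi$ as $\lambda\to0$.

**Lemma A.1.** *Let $\Phi\in\mathcal F_\omega$ for some modulus $\omega$, let $\gamma\ge0$ be continuous on $[t_0,T]$, and fix the initial data.*

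*(i) The curves $x_\lambda$ have a common Lipschitz constant, and $\nabla\Phi_\lambda(x_\lambda)-\nabla\Phi(x_\lambda)\to0$ uniformly on $[t_0,T]$ as $\lambda\to0$.*

*(ii) If $\lambda_j\to0$ and $x_{\lambda_j}(t)\to x(t)$ in norm for every $t\in[t_0,T]$, then the convergence holds in $\mathcal C^1([t_0,T],\mathcal H)$ and $x$ solves $(\mathrm{IGS})_\gamma$.*

*Proof.* (i) The energy $\frac12\|\dot x_\lambda\|^2+\Phi_\lambda(x_\lambda)$ is nonincreasing. Hence $\|\dot x_\lambda\|^2\le\|v_0\|^2+2(\Phi(x_0)-\inf\Phi)$. By (19), $\nabla\Phi_\lambda(x)$ is the value of $\nabla\Phi$ at a point within distance $\lambda\|\nabla\Phi(x)\|$ of $x$. The claim follows because $\nabla\Phi$ is bounded and uniformly continuous on bounded sets.

(ii) By (i), the convergence is uniform. With $p(t)=\exp\int_{t_0}^t\gamma$, it suffices to pass to the limit in

$$p(t)\,\dot x_\lambda(t)=v_0-\int_{t_0}^tp(s)\nabla\Phi_\lambda(x_\lambda(s))\,ds .\qquad\square$$

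## APPENDIX B. AUXILIARY RESULTS

The first lemma describes the effect of one short pulse. As before, $|(U,W)|=|U|+|W|$ and $\mathbf 1=(1,1)$.

**Lemma B.1.** *For every $\kappa>0$ there exists $\delta\in]0,1/2]$ with the following property. Let $\chi\ge0$ be continuous, supported in $[-\delta,\delta]$, with integral $1$. Let $P,Q:[-1,1]\to[1-\delta,1+\delta]$ and $q:[-1,1]\to[0,1]$ be continuous, and let $\tau\in[0,\delta]$, $f\in\mathbb R$. Suppose that $Z=(U,W)$ solves*

$$U'=PW,\qquad W'=-Q\big[\tau^2U+\chi\,(\kappa qU+f)\big],\qquad Z(-1)=(U_0,W_0).$$

*Put $\mu=\kappa\int\chi q$ and $b=|U_0|+|W_0|+|f|$. Then:*

*(i) $|U(\sigma)|\le2b$ for $|\sigma|\le\delta$;*

*(ii) $\big|Z(1)-(U_0+2W_0,\ W_0)+\big(\mu(U_0+W_0)+f\big)\mathbf 1\big|\le b/4$.*

*Proof.* The $L^1$ norms of the coefficients are bounded in terms of $\kappa$ alone. By Gronwall's lemma, $|Z|\le Cb$ with $C=C(\kappa)$, and hence $|U'|\le2Cb$. With implied constants depending only on $\kappa$, successive integrations give

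$$\begin{aligned}
W&=W_0+\mathcal O(\delta b)&&\text{on }[-1,-\delta],\\
U&=U_0+W_0+\mathcal O(\delta b)&&\text{on }[-\delta,\delta],\\
W&=W_0-\mu(U_0+W_0)-f+\mathcal O(\delta b)&&\text{on }[\delta,1],
\end{aligned}$$

and finally $U(1)=U_0+W_0+W(1)+\mathcal O(\delta b)$. Both claims follow for $\delta$ small enough. $\square$

The second lemma is a standard consequence of Asplund's theorem [4], by which a continuous convex function on a Hilbert space is Fréchet differentiable on a dense set.

**Lemma B.2.** *Let $X$ be a nonempty set, $Y$ a Hilbert space, $\Lambda:X\to Y$ and $J:X\to\mathbb R$. Assume that*

$$G(y)=\sup_{x\in X}\{\langle y,\Lambda x\rangle-J(x)\}$$

*is finite for every $y\in Y$. Then, for all $y$ in a dense subset of $Y$, the sequence $(\Lambda x_n)$ converges in norm whenever $(x_n)$ is a minimizing sequence of $J-\langle y,\Lambda\,\cdot\rangle$.*

*Proof.* The function $G$ is convex, lower semicontinuous and finite, hence continuous. Let $y$ be a point of Fréchet differentiability. For a minimizing sequence $(x_n)$, there are numbers $\eta_n\to0$ such that

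$$G(y+k)\ge G(y)-\eta_n+\langle k,\Lambda x_n\rangle\quad\text{for all }k\in Y .$$

Taking the supremum over $\|k\|=r$ gives $r\|\Lambda x_n-\nabla G(y)\|\le\eta_n+o(r)$, where the last term does not depend on $n$. Let $n\to+\infty$, divide by $r$, and let $r\to0$. $\square$

## REFERENCES

[1] F. Alvarez, *On the minimizing property of a second order dissipative system in Hilbert spaces*, SIAM J. Control Optim., 38 (2000), pp. 1102–1119.

[2] L. Ambrosio, A. Figalli, *On flows associated to Sobolev vector fields in Wiener spaces: an approach à la DiPerna–Lions*, J. Funct. Anal., 256 (2009), pp. 179–214.

[3] V. Apidopoulos, J.-F. Aujol, Ch. Dossal, *The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$*, SIAM J. Optim., 28 (2018), pp. 551–574.

[4] E. Asplund, *Fréchet differentiability of convex functions*, Acta Math., 121 (1968), pp. 31–47.

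[5] H. Attouch, A. Cabot, *Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity*, J. Differential Equations, 263 (2017), pp. 5412–5458.

[6] H. Attouch, A. Cabot, *Convergence of damped inertial dynamics governed by regularized maximally monotone operators*, J. Differential Equations, 264 (2018), pp. 7138–7182.

[7] H. Attouch, A. Cabot, P. Redont, *The dynamics of elastic shocks via epigraphical regularization of a differential inclusion*, Adv. Math. Sci. Appl., 12 (2002), pp. 273–306.

[8] H. Attouch, P.-E. Maingé, P. Redont, *A second-order differential system with Hessian-driven damping; application to non-elastic shock laws*, Differ. Equ. Appl., 4 (2012), pp. 27–65.

[9] J.-B. Baillon, G. Haddad, *Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

[10] F. Bouchut, *Renormalized solutions to the Vlasov equation with coefficients of bounded variation*, Arch. Ration. Mech. Anal., 157 (2001), pp. 75–90.

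[11] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[12] F. Colombini, E. De Giorgi, S. Spagnolo, *Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 511–559.

[13] J. Dieudonné, *Deux exemples singuliers d'équations différentielles*, Acta Sci. Math. (Szeged), 12 (1950), pp. 38–40.

[14] I. Ekeland, *The Hopf–Rinow theorem in infinite dimension*, J. Differential Geom., 13 (1978), pp. 287–301.

[15] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl., 9 (1975), pp. 53–55.

[16] P. Hájek, M. Johanis, *On Peano's theorem in Banach spaces*, J. Differential Equations, 249 (2010), pp. 3342–3351.

[17] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z., 207 (1991), pp. 169–207.

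[18] M. Schatzman, *A class of nonlinear differential equations of second order in time*, Nonlinear Anal., 2 (1978), pp. 355–373.

[19] S. A. Shkarin, *On Osgood theorem in Banach spaces*, Math. Nachr., 257 (2003), pp. 87–98.

[20] S. Singh, G. Weiss, *Second order systems on Hilbert spaces with nonlinear damping*, preprint, arXiv:2607.08506 (2026).

[21] W. Su, S. Boyd, E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res., 17 (2016), No. 153, pp. 1–43.

[22] J. A. Yorke, *A continuous differential equation in Hilbert space without existence*, Funkcial. Ekvac., 13 (1970), pp. 19–21.
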